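\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Adaptive Subspace Sampling with Common Random Numbers:\\
Optimal Gradient Estimation and Near-Optimal Convex Optimization for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many function evaluations are needed to estimate the gradient of an expectation in $d$ variables under common random numbers. Evaluations are exact, and finite differences are assumed accurate for small steps. The eigenvalues of the covariance of the sample gradients are bounded by those of a matrix $\Sigma$, while the eigenvectors and the distribution are unknown. For all $d$, $\Sigma$, and $\eps$, the minimax cost of squared error $\eps$ with probability $2/3$ is, up to absolute constants,
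\[
d+d\,\tr\big(\Sigma(\Sigma+\eps I)^{-1}\big)+(\tr\Sigma^{1/2})^2/\eps .
\]
This can be smaller than the cost of coordinate differences by a factor of order $d$. We then consider convex, possibly nonsmooth, sample functions whose subgradient second moments are dominated by one unknown matrix with the spectrum of $\Sigma$. Up to a factor $O(\log 2d)$, the same expression with $\eps^2$ in place of $\eps$ is the minimax cost of reaching an optimality gap $\eps\le c\|\Sigma\|^{1/2}$ on the unit ball. We also give evaluation bounds for accelerated and quasi-Newton iterations on smooth objectives.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:prob}
\min_x\ F(x)=\E_\zeta[f(x,\zeta)],\qquad x\in\R^d,
\end{equation}
when only values of $f$ can be computed. A seed $\zeta$ may be reused at several points. This is the setting of \emph{common random numbers} (CRN).

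Bollapragada and Wild \cite{BW} solve \eqref{eq:prob} by a quasi-Newton method. They average coordinate forward differences over enough seeds to enforce a version of the norm condition $\|g-\nabla F(x)\|^2\le\theta^2\|\nabla F(x)\|^2$. Every seed costs $d+1$ evaluations. If the sample gradients have covariance $\Sigma$, squared error $\eps$ therefore costs about $d+d\tr\Sigma/\eps$ evaluations. Their paper ends by asking whether differences in smaller subspaces can reduce this effort.

We determine how large the reduction can be. For a positive semidefinite $d\times d$ matrix $M$, define
\begin{align}
\cN(M)&=d+d\,\tr\big(M(I+M)^{-1}\big)+(\tr M^{1/2})^2,\label{eq:N}\\
\cN^+(M)&=d+d\,\log\det(I+M)+(\tr M^{1/2})^2.\label{eq:Nplus}
\end{align}
These quantities differ by a factor $O(\log 2d)$ at most. Our results assume exact evaluations, and the first and third also assume accurate small-step differences (Assumptions~\ref{as:crn} and~\ref{as:fd}).

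\begin{enumerate}
\item \emph{Gradient estimation.} Over all distributions whose covariance eigenvalues are at most those of $\Sigma$, the minimax cost of squared error $\eps$ with probability $2/3$ is $\Theta(\cN(\Sigma/\eps))$. The constants are absolute (Theorems~\ref{thm:opt} and~\ref{thm:lower}).

\item \emph{Convex optimization.} Let the sample functions be convex, with subgradient second moments dominated by one unknown matrix having the spectrum of $\Sigma$. The minimax cost of an optimality gap $\eps\le c\|\Sigma\|^{1/2}$ on the unit ball lies between constant multiples of $\cN(\Sigma/\eps^2)$ and $\cN^+(\Sigma/\eps^2)$ (Theorems~\ref{thm:convex} and~\ref{thm:lower}).

\item \emph{Smooth objectives.} If $F$ is smooth and $\mu$-strongly convex and the covariances are dominated by $\Sigma$, then the usual term $d\tr\Sigma/(\mu\eps)$ can be replaced by $\cN^+(\Sigma/(\mu\eps))$. This term is optimal up to $O(\log 2d)$ when the initial gap is at least a constant multiple of $\eps$. A similar upper bound holds for quasi-Newton iterations with bounded matrices on smooth nonconvex problems (Theorems~\ref{thm:sc}, \ref{thm:nc}, and~\ref{thm:lower}).
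\end{enumerate}

Each term of \eqref{eq:N} has its own source. The first is the cost of a gradient without noise. The third is the cost of averaging the noise when its eigenvectors are known. The second is the price of not knowing them. For example, let $\Sigma$ be a projector of rank $r\ge1$ and let $\eps\le1$. Coordinate differences cost $dr/\eps$, the optimal cost is $dr+r^2/\eps$, and knowledge of the range would lower it to $d+r^2/\eps$.

No rank restriction is needed for a gain. If $\Sigma$ has eigenvalues $i^{-a}$ with $a>1$, and $\eps\le1$, then
\begin{equation}\label{eq:poly}
\cN(\Sigma/\eps)\asymp\cN^+(\Sigma/\eps)\asymp d\,\eps^{-1/a}+\eps^{-1}\Big(\sum_{i\le d}i^{-a/2}\Big)^2,
\end{equation}
with constants depending on $a$. For $1<a<2$, the best squared error after $N$ evaluations is thus of order $(d/N)^a$ in the range $d\lesssim N\lesssim d^2$. This is faster than the Monte Carlo rate. For $a>2$ and $\eps\le d^{-a/(a-1)}$, the cost is $O(1/\eps)$, as if each evaluation returned a whole gradient.

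The rest of this section reviews earlier work and fixes notation. Section~\ref{sec:alg} presents two estimators, and Section~\ref{sec:analysis} analyzes them. Section~\ref{sec:nonsmooth} treats nonsmooth sample functions, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:final} discusses limitations.

\subsection{Literature Review}

Byrd et al.\ \cite{BCNW} used the norm condition to select sample sizes, and Cartis and Scheinberg \cite{CS} studied a version that holds with fixed probability. Bollapragada et al.\ \cite{BKW} extended \cite{BW} to random directions and random subspaces. They draw the directions independently of the seeds, and their evaluation bounds retain a factor of at least $d$. A recent survey of such oracles is \cite{BCS}.

If only a bound $\sigma^2$ on the second moment of the subgradients is given, then $d\sigma^2/\eps^2$ is the optimal cost of convex optimization on the unit ball \cite{DJWW,Shamir}. Our second result refines this rate for each spectrum. Recent worst-case lower bounds cover stochastic nonconvex problems \cite{XY} and noiseless strongly convex problems \cite{Wu}.

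The dependence on $d$ can be reduced under sparsity \cite{Wang} or decay of the Hessian eigenvalues \cite{Yue}. We assume neither. Closer to our question, Chen et al.\ \cite{CLLZ} compute, in fixed dimension, how the law of the directions affects the asymptotic covariance of averaged Kiefer--Wolfowitz iterates. The second term of \eqref{eq:N} is invisible in that limit. Choromanski et al.\ \cite{ASEBO} bias the directions toward a subspace learned from past gradient estimates. We know of no earlier matching finite-budget bounds for arbitrary spectra. In the different problem of private mean estimation, $\tr\Sigma^{1/2}$ also appears, and an unknown covariance also carries a price \cite{Dagan,Gaucher}.

Our proofs borrow several ideas. Testing a vector cheaply and reading it only when it is new comes from adaptive matrix completion \cite{KS}. Treating a low-rank part separately from a sampled residual is the idea of Hutch++ \cite{Hutch}. We use online ridge leverage scores \cite{CMP} and the trace potential of AdaGrad \cite{DHS}. The effective dimension $\tr(M(I+M)^{-1})$ and determinantal sampling are known tools for kernel quadrature \cite{Bach,BBC}, and Lemma~\ref{lem:dpp} is a known identity (see \cite{DLM}). Those quadrature methods have access to inner products between the samples, whereas here every linear measurement must be paid for. To reuse one random sketch for all these measurements, we use a counting argument of the kind found in adaptive data analysis \cite{Dwork}.

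\subsection{Notation and Gradient Estimator Preliminaries}

The letters $c$ and $C$ denote positive absolute constants whose values may change. Norms are Euclidean or spectral. Eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order, and $M\sqsubseteq\Sigma$ means that $\lambda_i(M)\le\lambda_i(\Sigma)$ for all $i$. The symbol $\preceq$ denotes the semidefinite order.

\begin{assum}\label{as:crn}
The seeds are i.i.d. An algorithm may evaluate $f$ exactly at any point, with a new seed or any earlier one. It learns about a seed only through these values. Each scalar value counts as one evaluation.
\end{assum}

\begin{assum}\label{as:fd}
For every $x$, the gradient $\nabla f(x,\zeta)$ exists almost surely and has mean $\nabla F(x)$ and finite covariance $V(x)$. There is a known $K<\infty$ such that, for all $x$ and $\nu>0$,
\[
\E\sup_{\|e\|=1}\Big|\frac{f(x+\nu e,\zeta)-f(x,\zeta)}{\nu}-e^T\nabla f(x,\zeta)\Big|\le K\nu .
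\]
\end{assum}

The inequality holds with $K=L_f/2$ if the sample gradients are $L_f$-Lipschitz. Section~\ref{sec:nonsmooth} verifies it for nonsmooth convex samples with a smooth mean. The constant $K$ affects only the choice of $\nu$.

We describe algorithms in a \emph{query model} with a parameter $\tau>0$. To \emph{open} a sample at $x$ is to draw a new seed and set $X=\nabla f(x,\zeta)+\tau\xi$, with an independent $\xi\sim N(0,I)$. The vector $X$ is hidden. A \emph{query} returns $a^TX$ for a chosen $a$ and one opened sample. To \emph{read} a vector is to query all its coordinates. The artificial noise $\tau\xi$ absorbs the finite-difference error.

\begin{lem}\label{lem:transfer}
Under Assumptions~\ref{as:crn} and~\ref{as:fd}, a procedure that opens at most $n$ samples can be implemented by forward differences with at most two evaluations per query. The joint law of its output and query count changes by at most $ndK\nu/\tau$ in total variation.
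\end{lem}

We always choose $\nu$ so that this bound is at most $1/25$.

\begin{lem}\label{lem:basic}
Let $M,R\succeq0$.
\begin{enumerate}
\item[(a)] The functions $\tr(M(I+M)^{-1})$, $\log\det(I+M)$, and $(\tr M^{1/2})^2$ are concave. They depend only on the nonzero eigenvalues and increase with each of them.
\item[(b)] $\cN(M)\le\cN^+(M)\le\min\{C\log(2d)\,\cN(M),\ d+2d\tr M\}$.
\item[(c)] $\cN(sM)\le s\,\cN(M)$ for $s\ge1$, and $\cN(M+R)\le2\cN(M)+3d\tr R$. The same holds for $\cN^+$.
\end{enumerate}
\end{lem}

Both lemmas and \eqref{eq:poly} are proved in Appendix~\ref{app}. We also use a standard bound.

\begin{lem}[{\cite[Theorem II.13]{DS}}]\label{lem:gauss}
Let $Z$ be a $D\times k$ matrix, $k\le D$, with independent $N(0,1/D)$ entries, and let $t>0$. Each of the events $\sigma_{\max}(Z)>1+\sqrt{k/D}+t$ and $\sigma_{\min}(Z)<1-\sqrt{k/D}-t$ has probability at most $e^{-Dt^2/2}$.
\end{lem}

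\section{Two Zeroth-Order Gradient Estimators}\label{sec:alg}

The first estimator is unbiased and keeps what it has learned from one iterate to the next. The second calls the first and attains the optimal cost at a single point.

\subsection{Direction Selection}

Hidden vectors $y_1,\dots,y_n\in\R^D$ arrive one at a time. We keep a matrix $B$ that estimates $\sum_t y_ty_t^T$ from the few vectors that have been read. With $A=I+B$, split the next vector as
\[
y=BA^{-1}y+A^{-1}y .
\]
The first part lies in directions already seen, and we estimate it by random queries adapted to $B$. For the second part we read $y$ with a small probability.

For $W\succeq0$, define
\[
\operatorname{probe}(W)=\frac16\sum_{i=1}^6(z_i^TW^{1/2}y)^2,
\]
with new standard normal vectors $z_i$. This costs six queries. For $y\ne0$ and $W\succ0$ it equals $\chi\,y^TWy$, where $6\chi$ is chi-squared with six degrees of freedom. Thus
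\begin{equation}\label{eq:chi}
\E\chi=1,\qquad \E\chi^{-1}=3/2,\qquad \PP(\chi\ge1/2)\ge4/5 .
\end{equation}
For $a>0$, let $\pi(a)$ be the least element of $\{1,\frac12,\frac14,\dots\}$ that is at least $\min\{1,a\}$. Set $\pi(0)=0$.

\begin{alg}[Sequential estimator]\label{alg:seq}
Set $B=0$. For $t=1,\dots,n$, put $y=y_t$ and $A=I+B$, and do the following.
\begin{enumerate}
\item Set $p_t=\pi(\operatorname{probe}(A^{-1}))$ and draw $\omega_t$ uniformly from $(0,1)$.
\item If $\omega_t\le p_t$, read $y$ and set $w_t=1/p_t$. Otherwise set $w_t=0$.
\item If $p_t=0$, output $\hat y_t=0$. If $p_t=1$, output $\hat y_t=y$. Otherwise set
$J=1+\lfloor\operatorname{probe}(A^{-1/2})\tr B^{1/2}\rfloor$, draw new standard normal vectors $z_1,\dots,z_J$, and use $J$ queries to output
\begin{equation}\label{eq:est}
\hat y_t=\frac1J\sum_{j=1}^J B^{1/4}z_j\,\big(z_j^TB^{3/4}A^{-1}y\big)+w_tA^{-1}y .
\end{equation}
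\item Replace $B$ by $B+w_tyy^T$.
\end{enumerate}
\end{alg}

We write $B_t$ and $A_t=I+B_t$ for the matrices after step $t$.

\subsection{Sample Selection}

The number of vectors read by Algorithm~\ref{alg:seq} is governed by a log-determinant, which can exceed the effective dimension. To avoid this loss, we run it on low-dimensional sketches of the samples. Only at the end do we choose the samples to be read in $\R^d$.

\begin{alg}[Sketched estimator]\label{alg:sketch}
The inputs are $x$, $\eps>0$, and $h\ge1$. Set $n=\lceil h^2\rceil$ and $D=\lceil C_0h\rceil$, where $C_0$ is a large absolute constant.
\begin{enumerate}
\item Open $X_0,\dots,X_n$ at $x$ and read $X_0$. Put $u_t=(X_t-X_0)/\sqrt{n\eps}$.
\item Draw $\Pi\in\R^{D\times d}$ with independent $N(0,1/D)$ entries. Run Algorithm~\ref{alg:seq} on $y_t=\Pi u_t$, $t=1,\dots,n$, and put $\hat y=\sum_t\hat y_t$.
\item Draw $S\subseteq\{t:w_t>0\}$ with probability proportional to the Gram determinant of $(\sqrt{w_t}\,y_t)_{t\in S}$. The empty determinant is $1$.
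\item Find coefficients $\gamma_t$ minimizing $\|\hat y-\sum_{t\in S}\gamma_ty_t\|$.
\item Read $X_t$ for $t\in S$, and return $g=X_0+\sqrt{\eps/n}\,\sum_{t\in S}\gamma_tu_t$.
\end{enumerate}
\end{alg}

A query to $y_t$ is one query to $X_t$, so reading $y_t$ costs $D$ queries. Steps 3 and 4 use only vectors that are already known.

\section{Analysis of Algorithms~\ref{alg:seq} and~\ref{alg:sketch}}\label{sec:analysis}

\subsection{Sequential Estimator}

The inputs may depend on earlier outputs. Let $\cF_{t-1}$ be an increasing sequence of $\sigma$-fields containing $y_t$ and the first $t-1$ steps. The random draws of step $t$ are independent of $\cF_{t-1}$. We write $\E_t$ and $\PP_t$ for conditioning on $\cF_{t-1}$.

\begin{thm}\label{thm:seq}
Suppose that $G=\E\sum_{t=1}^ny_ty_t^T$ is finite. Algorithm~\ref{alg:seq} has the following properties.
\begin{enumerate}
\item[(a)] $\E_t\hat y_t=y_t$ and $\E_t\|\hat y_t-y_t\|^2\le5$.
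\item[(b)] $\E\sum_tp_t\le8\log\det(I+G)$.
\item[(c)] The expected number of queries is at most $13n+8D\log\det(I+G)+5(\tr G^{1/2})^2$.
\item[(d)] The sum $\bar y=\sum_ty_t$ satisfies $\E[\bar y^TA_n^{-1}\bar y]\le5n$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix a step and drop its index. If $y=0$, the output is exact and only six queries are made, so suppose that $y\ne0$. Put
\[
\ell=y^TA^{-1}y,\qquad r=y^TA^{-1/2}y,\qquad \Phi=\tr B^{1/2}.
\]
The two probes equal $\ell\chi$ and $r\chi'$, with independent $\chi,\chi'$ satisfying \eqref{eq:chi}. If $p<1$, then $p\ge\ell\chi$. Hence
\begin{equation}\label{eq:wvar}
\E_tw=1,\qquad \ell\,\E_t(w-1)^2=\ell\,\E_t(1/p-1)\le3/2 .
\end{equation}

(a) Condition on $p<1$ and on $J$. The two terms of \eqref{eq:est} are independent, with means $BA^{-1}y$ and $A^{-1}y$. These add up to $y$. For a matrix $W$, a vector $a$, and a standard normal $z$,
\[
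\E\|Wzz^Ta-Wa\|^2=\tr(W^TW)\|a\|^2+\|Wa\|^2\le2\tr(W^TW)\|a\|^2 .
\]
Take $W=B^{1/4}$ and $a=B^{3/4}A^{-1}y$, for which $\|a\|^2\le r$. The first term then has variance at most $2\Phi r/J\le2/\chi'$, and $\E[2/\chi']=3$. Since $\|A^{-1}y\|^2\le\ell$, the second term contributes at most $3/2$ by \eqref{eq:wvar}. The output is exact when $p=1$.

(b) We have $\E_tp\le2\,\E_t\min\{1,\ell\chi\}\le2\min\{1,\ell\}$. The step increases $\log\det A$ by $\log(1+w\ell)$. If $\chi\ge1/2$, then $p\ge\min\{1,\ell/2\}$. Therefore
\[
\E_t\log(1+w\ell)=\E_t\big[p\log(1+\ell/p)\big]\ge(\log2)\,\E_t\min\{p,\ell\}\ge\tfrac14\min\{1,\ell\}\ge\tfrac18\E_tp .
\]
Sum over $t$, and use Jensen's inequality with $\E B_n=G$.

(c) The step uses at most $13+D\,\mathbf 1\{w>0\}+r\chi'\Phi\,\mathbf 1\{p<1\}$ queries. Part (b) controls the second term. For the third, let $\Theta_t=\tr A_t^{1/2}-D$ and $A'=A+wyy^T$. Note that $A'\preceq(1+w\ell)A$. Concavity of $\tr(\cdot)^{1/2}$ and operator monotonicity of the square root give
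\[
\Theta_t-\Theta_{t-1}\ge\frac w2\,y^T(A')^{-1/2}y\ge\frac{wr}{2\sqrt{1+w\ell}} .
\]
If $\chi\ge1/2$, then $\ell/p\le\ell+2$. It follows that
\[
\E_t[\Theta_t-\Theta_{t-1}]\ge\frac r2\,\E_t(1+\ell/p)^{-1/2}\ge\frac{2r}{5\sqrt{3+\ell}} .
\]
On the other hand, $p<1$ means that $\ell\chi\le1/2$. By Markov's inequality for $\chi^{-1}$,
\[
\PP_t(p<1)\le\min\Big\{1,\frac{3}{4\ell}\Big\}\le\frac{2}{\sqrt{3+\ell}} .
\]
The third term thus has conditional mean at most $5\Phi\,\E_t[\Theta_t-\Theta_{t-1}]$. The sequence $\Theta_t$ is nondecreasing, and both $\Phi$ and $\Theta_n$ are at most $\tr B_n^{1/2}$. The expected sum over $t$ is therefore at most
\[
5\,\E(\tr B_n^{1/2})^2\le5(\tr G^{1/2})^2,
\]
where the inequality follows from Lemma~\ref{lem:basic}(a).

(d) Write $\bar y=\sum_tw_ty_t-e_n$, where $e_t=\sum_{i\le t}(w_i-1)y_i$. Let $Y$ have columns $\sqrt{w_t}\,y_t$. Since $Y^T(I+YY^T)^{-1}Y\preceq I$, the squared $A_n^{-1}$-norm of $\sum_tw_ty_t$ is at most $\sum_tw_t$, whose mean is at most $n$. Next, $A_t\succeq A_{t-1}$ and \eqref{eq:wvar} give
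\[
\E_t[e_t^TA_t^{-1}e_t]\le\E_t[e_t^TA_{t-1}^{-1}e_t]\le e_{t-1}^TA_{t-1}^{-1}e_{t-1}+3/2 .
\]
Hence $\E[\bar y^TA_n^{-1}\bar y]\le2n+3n$.
\end{proof}

\subsection{Sketched Estimator}

Throughout this subsection, put
\[
s=\sum_{t=1}^nu_t,\qquad \hat s=\sum_{t\in S}\gamma_tu_t,\qquad G=\E\sum_{t=1}^nu_tu_t^T=\frac{2(V(x)+\tau^2I)}{\eps}.
\]
Conditionally on $\Pi$, Theorem~\ref{thm:seq} applies with the matrix $\Pi G\Pi^T$. This has the same nonzero eigenvalues as $G^{1/2}\Pi^T\Pi G^{1/2}$, whose mean is $G$. Each function $\phi$ in Lemma~\ref{lem:basic}(a) therefore satisfies
\begin{equation}\label{eq:jensen}
\E\phi(B_n)\le\E\phi(\Pi G\Pi^T)\le\phi(G).
\end{equation}
Also, $\log\det(I+G)\le\tr G^{1/2}$, because $\log(1+a)\le\sqrt a$. Let $P_S$ be the orthogonal projector onto the span of $(y_t)_{t\in S}$.

\begin{lem}\label{lem:dpp}
Conditionally on steps 1 and 2 of Algorithm~\ref{alg:sketch}, for every $y\in\R^D$,
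\[
\E_S|S|=\tr(B_nA_n^{-1}),\qquad \E_S\|(I-P_S)y\|^2=y^TA_n^{-1}y .
\]
\end{lem}

\begin{proof}
Let $\Gamma_S$ be the Gram determinant in step 3. The expansion in principal minors gives $\sum_S\alpha^{|S|}\Gamma_S=\det(I+\alpha B_n)$. Its logarithmic derivative at $\alpha=1$ is the first identity. Now append $y$ to the list of vectors. The subsets containing $y$ contribute
\[
\sum_S\Gamma_S\|(I-P_S)y\|^2=\det(A_n+yy^T)-\det A_n=(\det A_n)\,y^TA_n^{-1}y .\qedhere
\]
\end{proof}

We must pass from the error in the sketch to the error in $\R^d$. The selected samples depend on $\Pi$, and a union bound over all subsets would lose a logarithm. We show that, once the other random draws are fixed, only $e^{O(h)}$ selections need to be considered.

\begin{lem}\label{lem:embed}
If $\tr G^{1/2}\le h$ and $C_0$ is large enough, then $\|\hat s-s\|^2\le2\|\Pi(\hat s-s)\|^2$ with probability at least $24/25$.
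\end{lem}

\begin{proof}
Write the first probe of step $t$ as $\ell_t\chi_t$, where $\ell_t=y_t^TA_{t-1}^{-1}y_t$. If $y_t=0$, let $\chi_t$ be an independent variable with the same law. The conditional law of $(\chi_t,\omega_t)$ given the past, the samples, and $\Pi$ is always the same. The whole sequence $(\chi_t,\omega_t)_t$ is therefore independent of the samples and of $\Pi$. Condition on this sequence and on the samples. Then $\Pi$ is still Gaussian, and the weights $w_t$ are functions of $\Pi$.

We build a tree that does not depend on $\Pi$. A node of depth $t-1$ is a list $(w_1,\dots,w_{t-1})$, and the root is the empty list. For such a node with $t\le n$, put
\begin{equation}\label{eq:ridge}
\ell^\circ=u_t^T\Big(I+\sum_{i<t}w_iu_iu_i^T\Big)^{-1}u_t
=\min_{a}\Big\{\Big\|u_t-\sum_{i<t}a_i\sqrt{w_i}\,u_i\Big\|^2+\|a\|^2\Big\}.
\end{equation}
Its children are given by the weights $w_t$ that result from $\omega_t$ and $p=\pi(\ell\chi_t)$ as $\ell$ ranges over $[\ell^\circ/2,2\ell^\circ]$. Since $\pi(4a)\le4\pi(a)$, there are at most three children. Call the node \emph{active} if some child has $w_t>0$. An inactive node has exactly one child.

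Let $Q=\lceil1600h\rceil$, and let $\mathcal T$ be the set of nodes with at most $Q$ active proper ancestors. It has at most $3^Q$ nodes at each depth. To each node of $\mathcal T$ attach the span of $s$, the vectors $u_i$ with $w_i>0$, and the next vector $u_t$ if there is one. This span has dimension at most $Q+2$. Let $\mathcal E$ be the event that
\[
\tfrac12\|z\|^2\le\|\Pi z\|^2\le2\|z\|^2
\]
on all these subspaces. If $D\ge64(Q+2)$, then Lemma~\ref{lem:gauss} with $t=1/8$ gives
\[
\PP(\mathcal E^c)\le2(n+1)3^Qe^{-D/128}.
\]
For large $C_0$, the condition on $D$ holds and this bound is at most $1/50$.

Suppose that $\mathcal E$ holds and that the actual list $(w_1,\dots,w_{t-1})$ is in $\mathcal T$. The score $\ell_t$ is given by \eqref{eq:ridge} with every $u_i$ replaced by $\Pi u_i$. Thus $\ell_t\in[\ell^\circ/2,2\ell^\circ]$, and the next actual list is a child of the present one. If the present node is active, then
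\[
\omega_t\le\pi(2\ell^\circ\chi_t)\le\pi(4\ell_t\chi_t)\le4p_t .
\]
So the run can leave $\mathcal T$ only if $\omega_t\le4p_t$ for more than $Q$ indices.

We now remove the conditioning. By Theorem~\ref{thm:seq}(b) and \eqref{eq:jensen}, the expected number of such indices is at most $4\,\E\sum_tp_t\le32h$. It exceeds $Q$ with probability at most $1/50$. Outside these two bad events, the final list lies in $\mathcal T$, and its subspace contains $\hat s-s$.
\end{proof}

\begin{thm}[Gradient estimation]\label{thm:opt}
Suppose that Assumptions~\ref{as:crn} and~\ref{as:fd} hold, and let $N\ge\cN(V(x)/\eps)$. There is an algorithm that is given only $x,K,\eps$, and $N$, makes at most $CN$ evaluations, and returns $g$ such that
\[
\PP\big(\|g-\nabla F(x)\|^2\le\eps\big)\ge2/3 .
\]
In particular, $C\cN(\Sigma/\eps)$ evaluations suffice for all problems with $V(x)\sqsubseteq\Sigma$.
\end{thm}

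\begin{proof}
Run Algorithm~\ref{alg:sketch} with $\tau^2=\eps/d$ and $h=2\sqrt N$. Then
\[
\tr G^{1/2}\le\sqrt2\,\big(\tr(V(x)/\eps)^{1/2}+\sqrt d\big)\le h .
\]
By Theorem~\ref{thm:seq}(c) and \eqref{eq:jensen}, step 2 has expected cost at most $13n+8Dh+5h^2\le CN$. By Lemma~\ref{lem:dpp} and \eqref{eq:jensen}, steps 1 and 5 have expected cost at most $d+d\tr(G(I+G)^{-1})$. This is at most $CN$ by Lemma~\ref{lem:basic}(c).

Next, $\Pi\hat s=P_S\hat y$, so
\[
\|\Pi(\hat s-s)\|^2=\|P_S(\hat y-\Pi s)\|^2+\|(I-P_S)\Pi s\|^2 .
\]
The first term has mean at most $5n$ by Theorem~\ref{thm:seq}(a). So does the second, by Lemma~\ref{lem:dpp} and Theorem~\ref{thm:seq}(d). The average of $X_1,\dots,X_n$ is $\bar X=X_0+\sqrt{\eps/n}\,s$, and $\E\|\bar X-\nabla F(x)\|^2=\eps\tr G/(2n)\le\eps/2$. On the event in Lemma~\ref{lem:embed},
\[
\|g-\nabla F(x)\|^2\le\frac{4\eps}{n}\|\Pi(\hat s-s)\|^2+2\|\bar X-\nabla F(x)\|^2 .
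\]
The right-hand side has mean at most $41\eps$, so it exceeds $1025\eps$ with probability at most $1/25$.

Stop the algorithm if its cost reaches $25$ times our bound on the expected cost. After adding the error from Lemma~\ref{lem:transfer}, the failure probability is at most $4/25$. Finally, replace $(\eps,N)$ by $(\eps/1025,1025N)$, as Lemma~\ref{lem:basic}(c) allows.
\end{proof}

With $\eps=\theta^2\|\nabla F(x)\|^2$, the conclusion is the norm condition in probability.

\subsection{Convergence Results}

Within an optimization method we use a single run of Algorithm~\ref{alg:seq}, so that $B$ is shared by all iterations. Fix a scale $v>0$. To form a \emph{batch estimate} of size $b$ at $x$, open $X_0,\dots,X_b$ and read $X_0$. Pass the vectors $y_i=(X_i-X_0)/\sqrt v$ to Algorithm~\ref{alg:seq}, and set
\[
g=X_0+\frac{\sqrt v}{b}\sum_{i=1}^b\hat y_i .
\]
Given the samples, the errors $\hat y_i-y_i$ are martingale differences. Write $V_\tau(x)=V(x)+\tau^2I$. Conditionally on the earlier iterations, Theorem~\ref{thm:seq}(a) gives
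\begin{equation}\label{eq:batch}
\E g=\nabla F(x),\qquad
\E\|g-\nabla F(x)\|^2\le\frac{\tr V_\tau(x)+5v}{b},\qquad
\E\sum_{i=1}^by_iy_i^T=\frac{2b}{v}V_\tau(x).
\end{equation}

\subsubsection{Strongly Convex Functions}

\begin{assum}\label{as:sc}
The function $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $x^*$, and $F(x_0)-F(x^*)\le\Delta$. For all $x$ we have $V(x)\preceq\Sigma+R(x)$, where $\Sigma,R(x)\succeq0$ and $\tr R(x)\le\beta^2\mu^2\|x-x^*\|^2$.
\end{assum}

A uniform covariance bound is the case $\beta=0$. If the sample gradients are $L_f$-Lipschitz, then the covariance condition always holds with $\Sigma=2V(x^*)$ and $\beta^2=2(L_f/\mu)^2$. Indeed, one may take $R(x)$ to be twice the covariance of $\nabla f(x,\zeta)-\nabla f(x^*,\zeta)$.

\begin{thm}\label{thm:sc}
Suppose that Assumptions~\ref{as:crn}--\ref{as:sc} hold and $\eps\le\Delta/2$. There is a method that is given $K,\mu,L,\beta,\Delta$, and $\tr\Sigma$, and that with probability at least $2/3$ finds $x$ with $F(x)-F(x^*)\le\eps$ within
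\[
C\Big[d\big(\sqrt{L/\mu}+\beta^2\big)\log\frac\Delta\eps+\cN^+\Big(\frac{\Sigma}{\mu\eps}\Big)\Big]
\]
evaluations.
\end{thm}

\begin{proof}
Put $q=\sqrt{\mu/L}$ and $z_0=x_0$. We use Nesterov's iteration
\[
\tilde x_k=\frac{x_k+qz_k}{1+q},\qquad x_{k+1}=\tilde x_k-\frac{g_k}{L},\qquad z_{k+1}=(1-q)z_k+q\tilde x_k-\frac q\mu g_k,
\]
with $g_k$ an estimate of $\nabla F(\tilde x_k)$, and the usual potential $\Psi_k=F(x_k)-F(x^*)+\frac\mu2\|z_k-x^*\|^2$.

Suppose first that $g_k$ is exact. Then $F(x_{k+1})\le F(\tilde x_k)-\|g_k\|^2/(2L)$. Expanding the square and using $q(z_k-\tilde x_k)=\tilde x_k-x_k$, we also get
\begin{align*}
\frac\mu2\|z_{k+1}-x^*\|^2\le{}&(1-q)\frac\mu2\|z_k-x^*\|^2+q\frac\mu2\|\tilde x_k-x^*\|^2+\frac{\|g_k\|^2}{2L}\\
&+(1-q)g_k^T(x_k-\tilde x_k)+q\,g_k^T(x^*-\tilde x_k).
\end{align*}
Adding the two inequalities and applying strong convexity gives $\Psi_{k+1}\le(1-q)\Psi_k$. A conditionally centered error in $g_k$ adds at most its variance divided by $2L$ to the mean of each part of $\Psi_{k+1}$. Hence
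\begin{equation}\label{eq:pot}
\E\Psi_{k+1}\le(1-q)\E\Psi_k+L^{-1}\E\|g_k-\nabla F(\tilde x_k)\|^2 .
\end{equation}

Set $\tau^2=\mu\eps/d$, $v=\tr\Sigma+\mu\eps$, and
\[
\Delta_k=2\Delta(1-q/2)^k,\qquad b_k=\Big\lceil\frac{24v}{Lq\Delta_k}\Big\rceil,\qquad b_*=\max\{1,\lceil8\beta^2q\rceil\}.
\]
If $b_k\le b_*$, read $b_*$ samples and let $g_k$ be their average. Otherwise use a batch estimate of size $b_k$. Since $\|\tilde x_k-x^*\|^2\le2\Psi_k/\mu$, the conditional variance is at most $(6v+2\beta^2\mu\Psi_k)/\max\{b_k,b_*\}$ in both cases. Then \eqref{eq:pot} gives $\E\Psi_{k+1}\le(1-3q/4)\E\Psi_k+q\Delta_k/4$, and $\E\Psi_k\le\Delta_k$ follows by induction. Stop at the first $T$ with $\Delta_T\le\eps/10$. We have $T\le Cq^{-1}\log(\Delta/\eps)$.

The samples read outside Algorithm~\ref{alg:seq} cost at most $db_*T$ queries. Whenever a batch estimate is used, $b_k\le48v/(Lq\Delta_k)$. Since $\sum_{k<T}\Delta_k^{-1}\le20/(q\eps)$, Algorithm~\ref{alg:seq} receives $n\le960v/(\mu\eps)$ vectors. By \eqref{eq:batch}, their matrix $G$ satisfies
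\[
G\preceq\frac{1920}{\mu\eps}(\Sigma+\tau^2I)+\bar R,\qquad \bar R\succeq0,\qquad \tr\bar R\le192\beta^2qT .
\]
Theorem~\ref{thm:seq}(c) and Lemma~\ref{lem:basic}(c) now give the stated bound on the expected cost. Apply Markov's inequality to the cost and to $\Psi_T$, and then Lemma~\ref{lem:transfer}.
\end{proof}

\subsubsection{Nonconvex Functions}

We next consider the iteration $x_{k+1}=x_k-\alpha H_kg_k$ analyzed in \cite{BW}. The symmetric matrix $H_k$ may be any function of the earlier iterations with $\Lambda_1I\preceq H_k\preceq\Lambda_2I$, where $\Lambda_1>0$. Put $\rho=\Lambda_2/\Lambda_1$.

\begin{thm}\label{thm:nc}
Suppose that Assumptions~\ref{as:crn} and~\ref{as:fd} hold, $\nabla F$ is $L$-Lipschitz, $F(x_0)-\inf F\le\Delta$, and $V(x)\preceq\Sigma$ for all $x$. Let $\alpha=1/(L\Lambda_2)$ and $T=\lceil4L\rho\Delta/\eps\rceil$. There are batch estimates, using no information on $\Sigma$ but its trace, for which the following holds with probability at least $2/3$. An iterate chosen uniformly from $x_0,\dots,x_{T-1}$ satisfies $\|\nabla F\|^2\le10\eps$, and the estimates cost at most
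\[
C\big[dT+\cN^+(\rho T\Sigma/\eps)\big]
\]
evaluations in total.
\end{thm}

\begin{proof}
Take $\tau^2=\eps/(\rho d)$, $v=\tr\Sigma+\eps/\rho$, and $b=\lceil12\rho v/\eps\rceil$. By smoothness and \eqref{eq:batch},
\[
\E F(x_{k+1})\le\E F(x_k)-\frac{1}{2L\rho}\E\|\nabla F(x_k)\|^2+\frac{3v}{Lb}.
\]
The average of $\E\|\nabla F(x_k)\|^2$ over $k<T$ is therefore at most $2L\rho\Delta/T+6\rho v/b\le\eps$. Algorithm~\ref{alg:seq} receives $bT$ vectors, with $G\preceq26\rho T(\Sigma+\tau^2I)/\eps$. We conclude as in Theorem~\ref{thm:sc}.
\end{proof}

Evaluations used to build $H_k$ are counted separately. A curvature pair formed from a bounded number of seeds per iteration adds $O(dT)$ evaluations.

\section{Nonsmooth Sample Functions}\label{sec:nonsmooth}

Convexity of the samples can take the place of their smoothness.

\begin{lem}\label{lem:convexfd}
Suppose that every $f(\cdot,\zeta)$ is convex, with a square-integrable subgradient at each $x$, and that $\nabla F$ is $L$-Lipschitz. Then Assumption~\ref{as:fd} holds with $K=d^2L$.
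\end{lem}

\begin{proof}
Let $g$ be the subgradient at $x$. The function $\psi(u)=f(x+u,\zeta)-f(x,\zeta)-g^Tu$ is convex and nonnegative. Put $t=\nu\sqrt d$, and let $e_1,\dots,e_d$ be the coordinate vectors. The ball of radius $\nu$ lies in the convex hull of the points $\pm te_i$. Hence
\[
\sup_{\|u\|\le\nu}\psi(u)\le\sum_{i=1}^d\big[f(x+te_i,\zeta)-2f(x,\zeta)+f(x-te_i,\zeta)\big].
\]
The right-hand side has mean at most $dLt^2=d^2L\nu^2$, which is the required inequality. The ratio $\nu^{-1}\sup_{\|u\|\le\nu}\psi(u)$ is monotone in $\nu$, so it also tends to zero almost surely. Thus $g$ is almost surely a gradient, and taking expectations gives $\E g=\nabla F(x)$.
\end{proof}

We can now drop the smoothness of $F$ as well.

\begin{assum}\label{as:convex}
Every $f(\cdot,\zeta)$ is convex on $\R^d$. There are a measurable subgradient selection $g(x,\zeta)$ and an unknown matrix $M\sqsubseteq\Sigma$ such that $\E[g(x,\zeta)g(x,\zeta)^T]\preceq M$ for all $x$.
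\end{assum}

\begin{thm}[Convex optimization]\label{thm:convex}
Under Assumptions~\ref{as:crn} and~\ref{as:convex}, there is a method that makes at most $C\cN^+(\Sigma/\eps^2)$ evaluations and returns $\hat x$ with $\|\hat x\|\le1$ and
\[
\PP\Big(F(\hat x)-\min_{\|x\|\le1}F(x)\le\eps\Big)\ge2/3 .
\]
Apart from its evaluation limit, the method uses only the trace of $\Sigma$.
\end{thm}

\begin{proof}
Put $v=\tr\Sigma+\eps^2$. The function $F$ is $\sqrt v$-Lipschitz. Enlarge the seed by a standard normal vector $z$, and replace $f(x,\zeta)$ by $f(x+az,\zeta)$ with $a=\eps/\sqrt{dv}$. The new mean $F_a$ is convex, is within $\eps$ of $F$, and has a $(\sqrt{dv}/a)$-Lipschitz gradient \cite{NS}. The bound on the second moments is preserved, and Lemma~\ref{lem:convexfd} gives Assumption~\ref{as:fd}.

Let $\tau^2=\eps^2/d$ and $n=\lceil v/\eps^2\rceil$. Starting from $x_1=0$, open one sample $X_t$ at $x_t$ and pass $y_t=X_t/\sqrt v$ to Algorithm~\ref{alg:seq}. Conditionally on the earlier iterations, $g_t=\sqrt v\,\hat y_t$ has mean $\nabla F_a(x_t)$ and second moment at most $6v$. Let $x_{t+1}$ be the projection of $x_t-\alpha g_t$ onto the unit ball, where $\alpha=(6vn)^{-1/2}$. For any $x$ in the ball,
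\[
2\alpha\,\E[F_a(x_t)-F_a(x)]\le\E\|x_t-x\|^2-\E\|x_{t+1}-x\|^2+6v\alpha^2 .
\]
Summing shows that the average of $x_1,\dots,x_n$ has expected gap at most $\sqrt{6v/n}+2\eps\le5\eps$ for $F$.

Here $G\preceq(n/v)(M+\tau^2I)\preceq2M/\eps^2+2I/d$. By Theorem~\ref{thm:seq}(c) and Lemma~\ref{lem:basic}, the expected cost is at most $C\cN^+(\Sigma/\eps^2)$. Replace $\eps$ by $\eps/50$, stop at ten times the resulting cost bound, and apply Markov's inequality and Lemma~\ref{lem:transfer}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The following bounds apply to all randomized algorithms allowed by Assumption~\ref{as:crn}. Such an algorithm may know $\Sigma$, evaluate at distant points, and revisit seeds without restriction.

\begin{thm}\label{thm:lower}
Let $\Sigma\succeq0$ and $\eps>0$. Suppose that an algorithm makes at most $N$ evaluations and succeeds with probability at least $2/3$ on every problem in the stated class.
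\begin{enumerate}
\item[(a)] For estimating $\nabla F(0)$ to squared error $\eps$, under Assumption~\ref{as:fd} with $V(0)\sqsubseteq\Sigma$, we have $N\ge c\,\cN(\Sigma/\eps)$.
\item[(b)] For reaching a gap $\eps$ on the unit ball, under Assumption~\ref{as:convex} with $\eps^2\le c\lambda_1(\Sigma)$, we have $N\ge c\,\cN(\Sigma/\eps^2)$.
\item[(c)] For reaching a gap $\eps$ under Assumptions~\ref{as:fd} and~\ref{as:sc}, with $\Sigma$ replaced by an unknown $M\sqsubseteq\Sigma$ and with $K\ge\mu/2$ and $\Delta\ge C\eps$, we have $N\ge c\,\cN(\Sigma/(\mu\eps))$.
\end{enumerate}
\end{thm}

\begin{proof}
We use linear sample functions $f(x,\zeta)=X_\zeta^Tx$, for which an evaluation is a linear measurement of one sample. Write $\lambda_i=\lambda_i(\Sigma)$. Fix $\delta>0$, and put $\eta=10^{-8}$ and $t=\delta/\eta$.

We construct one random problem for each term of $\cN(\Sigma/\delta)$; a term equal to zero needs none. Each involves a centered Gaussian vector $m$ with $\E\|m\|^2=t$. If $N$ is at most a small multiple of the term in question, we show that the posterior law of $m$ is $N(\bar m,W)$ with
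\begin{equation}\label{eq:post}
\tr W\ge(1-\eta)t .
\end{equation}
Throughout, we condition on the algorithm's own randomness.

\emph{First term.} Let $X_\zeta=m\sim N(0,tI/d)$ for all seeds. Each evaluation reveals at most one direction, so \eqref{eq:post} holds if $N\le\eta d$.

\emph{Third term.} Let $\Gamma\succeq0$ be nonzero, put $H=\tr\Gamma^{1/2}$, and work in the range of $\Gamma$. Draw $m\sim N(0,t\,\Gamma^{1/2}/H)$, and let the samples be independent $N(m,\Gamma)$ vectors. The prior precision of $m_0=\Gamma^{-1/2}m$ is $H\Gamma^{1/2}/t$, which has trace $H^2/t$.

Whiten the samples and orthonormalize the directions queried on each of them. Every nonredundant evaluation then returns $e^Tm_0$ plus a new standard normal variable, where the unit vector $e$ is determined by the past. The posterior of $m_0$ is therefore Gaussian, and its precision $\Omega$ has $\tr\Omega\le H^2/t+N$. By the Cauchy--Schwarz inequality,
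\[
\tr W=\tr(\Gamma\Omega^{-1})\ge H^2/\tr\Omega .
\]
Thus \eqref{eq:post} holds whenever
\begin{equation}\label{eq:gaussbudget}
N\le\eta H^2/t=\eta^2(\tr\Gamma^{1/2})^2/\delta .
\end{equation}
The choice $\Gamma=\Sigma$ gives the third term.

\emph{Second term.} We hide isotropic noise inside a finite sum whose covariance has the required spectrum. Put
\[
k=\sum_{j=1}^d\min\{1,\lambda_j/\delta\},\qquad p_j=\frac{\min\{1,\lambda_j/\delta\}}{k},\qquad a^2=\frac{\delta k}{25}.
\]
Note that $k\ge\tr(\Sigma(\Sigma+\delta I)^{-1})$. Draw $m\sim N(0,tI/d)$ and an independent $d\times d$ matrix $Z$ with i.i.d.\ $N(0,1/d)$ entries and columns $z_j$. Set $Y_j=m+az_j$. A seed is an index $j$ drawn with probability $p_j$, and its sample is $Y_j$.

By Lemma~\ref{lem:gauss}, $\|Z\|\le5$ with probability at least $0.98$. On this event, the covariance of a sample is dominated by $a^2Z\operatorname{diag}(p)Z^T$, whose $j$th eigenvalue is at most $25a^2p_j\le\lambda_j$. Moreover, the mean $\tilde m=m+aZp$ of a sample satisfies
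\[
\|\tilde m-m\|^2\le25a^2\sum_jp_j^2\le25a^2/k=\delta .
\]
Reveal the index of every seed. These indices are independent of $(m,Z)$. The algorithm is then measuring the vectors $Y_j$, which given $m$ are independent $N(m,a^2I/d)$. The argument for the third term applies with $\Gamma=a^2I/d$. By \eqref{eq:gaussbudget}, inequality \eqref{eq:post} holds if $N\le\eta^2dk/25$.

\emph{Consequences of \eqref{eq:post}.} In the first two constructions put $\tilde m=m$. In all three, with probability at least $0.97$, the covariance is $\sqsubseteq\Sigma$ and
\begin{equation}\label{eq:adm}
\|\tilde m-m\|^2\le\delta,\qquad \|\tilde m\|^2\le C_1\delta,\qquad C_1=2\cdot10^{10}.
\end{equation}
By \eqref{eq:post}, $\E\|\bar m\|^2=t-\E\tr W\le\delta$. So $\|\bar m\|\le10\sqrt\delta$ with probability at least $0.99$. Given the observations, Markov's inequality for $\exp(-\|m-\bar m\|^2/(169\delta))$ gives
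\[
\PP\big(\|m-\bar m\|^2\le169\delta\big)\le e\,\det\Big(I+\frac{2W}{169\delta}\Big)^{-1/2}\le13e\sqrt\eta<0.01 .
\]
The event $\mathcal B=\{\|m-\bar m\|\le3\sqrt\delta+\|\bar m\|\}$ thus has probability at most $0.02$.

The reflection $m'=2\bar m-m$ has the same posterior law as $m$. Consider a condition on $m$ and the output that can hold for both $m$ and $m'$ only on $\mathcal B$. Such a condition has probability at most $(1+\PP(\mathcal B))/2\le0.51$. Since $0.51<0.97\cdot\frac23$, it suffices to show that success and \eqref{eq:adm} imply a condition of this kind.

(a) Take $\delta=\eps$. Success implies $\|g-m\|\le2\sqrt\delta$. If this also holds for $m'$, then $\|m-\bar m\|\le2\sqrt\delta$. Hence $N$ exceeds a constant multiple of each of the three terms.

(b) Take $\delta=\eps^2$. The gap at $\hat x$ is $\|\tilde m\|+\tilde m^T\hat x$, so success implies $\|m\|+m^T\hat x\le3\sqrt\delta$. If this also holds for $m'$, then
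\[
2\|m-\bar m\|\le\|m\|+\|m'\|\le6\sqrt\delta+2\|\bar m\|,
\]
which is the event $\mathcal B$.

Assumption~\ref{as:convex} bounds second moments, so we must make room for the rank-one term $\tilde m\tilde m^T$. We may assume that $C_1\delta\le\lambda_1/2$. Apply the three constructions to $\Sigma'=\frac12\operatorname{diag}(\lambda_2,\dots,\lambda_d,0)$. By \eqref{eq:adm} and eigenvalue interlacing, the second-moment matrix is $\sqsubseteq\Sigma$. Thus $N\ge c\,\cN(\Sigma'/\delta)$. Next apply the Gaussian construction with $\Gamma=\frac12\operatorname{diag}(\lambda_1,0,\dots,0)$. Its second-moment matrix has rank one and norm at most $\lambda_1$, so $N\ge c\lambda_1/\delta$. The claim follows because $\cN(\Sigma/\delta)\le4\cN(\Sigma'/\delta)+2\lambda_1/\delta$.

(c) Take $\delta=2\mu\eps$ and $x_0=0$, and add the known function $\frac\mu2\|x\|^2$ to every sample. The gap at $\hat x$ is $\|\mu\hat x+\tilde m\|^2/(2\mu)$. By \eqref{eq:adm}, the initial gap is at most $C_1\eps$. A successful output yields the estimate $g=-\mu\hat x$ with squared error at most $\delta$, and the argument for (a) applies.
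\end{proof}

The constructions for the first and third terms remain valid when the matrix $\Sigma\succeq V(0)$ itself is known. In that case these two terms also suffice in the query model. One queries the $i$th eigenvector on $\max\{1,\lceil3\sqrt{\lambda_i}\tr\Sigma^{1/2}/\eps\rceil\}$ samples, after adding $\tau^2I$ to $\Sigma$ with $\tau^2=\eps/d$. This justifies calling the second term the price of unknown eigenvectors.

\section{Final Remarks}\label{sec:final}

Under CRN, the cost of a gradient estimate is determined up to absolute constants by the spectrum of the noise. Only about as many seeds as its effective dimension need differences in all $d$ directions. The remaining evaluations are spent on choosing these seeds and their weights.

The results have several limits. For optimization, the upper and lower bounds on the noise term can differ by a factor $O(\log 2d)$, and we do not know which is sharp. The second term of the lower bound is proved with finite sums, and we do not claim it for Gaussian noise alone. We count evaluations only, and we have not optimized the constants or the linear algebra. Finally, Lemma~\ref{lem:transfer} calls for a smaller difference parameter than coordinate differences need. The behavior of the estimators in finite precision has not been tested.

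\appendix
\section{Supplementary Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:transfer}}

For each opened sample, keep an orthonormal basis of the directions queried so far, with one recorded answer per basis vector. A query in their span is answered by linearity. Any other query adds one unit vector $e$ to the basis. We then record
\[
\frac{f(x+\nu e,\zeta)-f(x,\zeta)}{\nu}+\tau z,
\]
with a new $z\sim N(0,1)$, and again answer by linearity.

In the query model, the corresponding record is $e^T\nabla f(x,\zeta)+\tau e^T\xi$. Given the seeds and the past, $e^T\xi$ is standard normal, because $e$ is orthogonal to the earlier directions. The two records are thus normal with variance $\tau^2$. For the $i$th sample, their means differ by at most the supremum $E_i$ that appears in Assumption~\ref{as:fd}. As long as the two runs agree, their next records can be coupled to differ with probability at most $E_i/\tau$.

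Each sample has at most $d$ records. Its point is chosen before its seed is drawn, so $\E E_i\le K\nu$. A union bound completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:basic}}

(a) The first two functions are traces of concave increasing scalar functions that vanish at zero. The third is concave because
\[
(\tr M^{1/2})^2=\inf\{\tr(MW^{-1}):W\succ0,\ \tr W=1\}.
\]
The remaining claims follow from the formulas in terms of eigenvalues.

(b) For $a\ge0$ we have $a/(1+a)\le\log(1+a)\le a$ and
\[
\log(1+a)\le2(1+\log d)\frac{a}{1+a}+\frac ad .
\]
The last bound follows from $\log(1+a)\le a$ when $a\le1$, and from $1+a\le d(1+a/d)$ when $a>1$. Sum over the eigenvalues and use $\tr M\le(\tr M^{1/2})^2\le d\tr M$.

(c) The scaling bound follows from concavity. The first two functions in (a) have gradients $\preceq I$, so adding $R$ increases each by at most $\tr R$. Finally, $\tr(M+R)^{1/2}$ is the nuclear norm of the block matrix $[M^{1/2}\ \ R^{1/2}]$. It is therefore at most $\tr M^{1/2}+\sqrt{d\tr R}$. \qed

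\subsection{Proof of (\ref{eq:poly})}

Comparison with an integral gives $\sum_i\log(1+i^{-a}/\eps)\le C_a\eps^{-1/a}$, which proves the upper bound. If $d^{-a}\le\eps\le1$, then at least $\lfloor\eps^{-1/a}\rfloor$ eigenvalues are at least $\eps$. The second term of $\cN(\Sigma/\eps)$ is then at least $d\eps^{-1/a}/4$. If $\eps<d^{-a}$, then $d\eps^{-1/a}\le d^{2-a}/\eps\le(\tr\Sigma^{1/2})^2/\eps$, so the third term suffices for the lower bound. \qed

\end{document}
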